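# Learning conditional distributions with smoothly moving atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bénézet, Cheng and Jaimungal estimate a Lipschitz kernel from $[0,1]^m$ to distributions on $[0,1]^d$ with Wasserstein error $M^{-1/(m+d)}$, for $d\ge3$ and $M$ samples. They observe that a network with smoothly moving atoms does better in experiments. We determine how much can be gained when the true kernel is an arbitrary mixture of $\beta$-Hölder atoms. We find the minimax rate of the $L^p$-averaged Wasserstein error for all $m,d\ge1$, $\beta>1$ and $1\le p<\infty$. It has four regimes, and the bounds match up to constants unless two regimes tie. Two regimes have no counterpart in the Lipschitz theory: one is caused by atoms that cross, the other by atoms that focus. Smoothness improves every $L^p$ error polynomially, but for $d\ge3$ it leaves the error at the worst query point unchanged. In these dimensions, neither weighted empirical measures nor $k$-atom networks fitted to $k$ nearest neighbors can realize the gain.

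## 1 Introduction

A convenient way to represent a conditional distribution is to let a cloud of atoms move with the feature variable. Smooth atoms need not produce a distribution that depends smoothly on the feature. Consider
$$Y=\tfrac12+Z\,(X-\tfrac12),$$
where $X\sim\mathrm{Uniform}([0,1])$ and $Z\sim\mathrm{Uniform}([-1,1])$ are independent. Each value of $Z$ gives an atom moving on a straight line. Yet
$$\mathbb E\big[\,|Y-\tfrac12|\ \big|\ X=x\big]=\tfrac12|x-\tfrac12|$$
has a kink where the lines meet, and so does every conditional quantile except the median. The usual route to faster rates, through higher-order smoothness of conditional expectations, is therefore closed.

Bénézet, Cheng and Jaimungal [BCJ24] study kernels $x\mapsto P_x$ that are Lipschitz for the $1$-Wasserstein distance $\mathcal W$. They bound $\mathbb E\int\mathcal W(P_x,\hat P_x)\,\nu(dx)$ for local empirical measures $\hat P$, uniformly over evaluation measures $\nu$. They then fit a network
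$$\tilde P_x=\frac1N\sum_{j=1}^N\delta_{y_j(x)}\tag{1}$$
to the nearest-neighbor estimator. They report that its atoms move smoothly and that it is more accurate than the estimator on which it was trained. We ask how far their rates can be improved if the true kernel is a limit of kernels (1) with smooth atoms.

### 1.1 Main contributions

We consider $Y=g(X,Z)$, with $Z$ independent of $X$ and $g(\cdot,z)$ in a $\beta$-Hölder ball. Nothing is assumed about the law of $Z$ or the regularity of $g$ in $z$. The atoms may cross, and $P_x$ may be singular.

Theorem 3 gives the minimax rate when the error is measured in $L^p(dx)$. For $d\ge4$ and $p<d+m/\beta$, it is $M^{-1/(d+m/\beta)}$. For larger $p$, and in some cases with $d\le3$, different exponents appear.

Theorem 4 treats evaluation measures with density at most $\overline C$. For $d\ge4$, the minimax error is of order
$$(\overline C/M)^{1/(d+m/\beta)}\wedge M^{-1/(m+d)}.$$
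Thus a bound that is uniform in $\nu$, like that of [BCJ24], cannot be improved by any amount of smoothness.

Theorem 5 and Proposition 7 show that, for $d\ge3$, the gain is out of reach of both reweighting and the training objective of [BCJ24].

### 1.2 Related works

#### 1.2.1 Estimating conditional distributions

Dombry, Modeste and Pic [DMP23] found the minimax Wasserstein rate for Hölder kernels with scalar responses. Park, Moon and Kim [PMK26] settled all dimensions for Hölder exponents at most one. In particular, the rates of [BCJ24] are optimal on the Lipschitz class, except for the power of the logarithm when $d=2$.

Tang and Yang [TY25] treat higher smoothness for smooth densities on smoothly varying manifolds. Tamano and Imaizumi [TI26] use a smooth latent pushforward model. Both impose regularity in the response or latent variable. The exponents $\kappa_1,\kappa_2$ below have the form found in [Sto82, PMK26]. To our knowledge, $\kappa_3$ and $\kappa_4$ are new.

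Affine atoms give random coefficient regression [BM94]. With Gaussian noise of fixed variance, Jiang and Guntuboyina [JG21] obtain nearly parametric Hellinger rates in that model. We assume no such noise. When the feature is time, smooth trajectories have been used for interpolation [CCL+21] and, with a Lipschitz velocity field, for forecasting [Kim26].

#### 1.2.2 Techniques

The entropy bound uses Maurey's sampling argument [Pis81] in a chained form, as in the theory of convex hulls [CKP99]. The selection rule adapts the tests of Yatracos [Yat85] and the tournaments of Birgé [Bir06]. We run each test only where its two candidates are far apart, which controls the whole distribution of the local error. Multiscale bounds on $\mathcal W$ are standard (cf. [NB19]).

The cancellation in the lower bound is a discrete form of velocity averaging [GLPS88]. The failure of linear methods parallels their failure on $\ell_1$-balls [DJ94].

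### 1.3 Organization of the paper

Section 2 states and discusses the results, Section 3 proves them, and Section 4 describes their limitations.

## Notations and terminologies

- $\mathbb X=[0,1]^m$ and $\mathbb Y=[0,1]^d$ carry the sup-norm $|\cdot|$. In [BCJ24], $m$ and $d$ are called $d_{\mathbb X}$ and $d_{\mathbb Y}$.
- $\lambda$ is Lebesgue measure on $\mathbb X$, and $e_1$ is the first basis vector of $\mathbb R^d$.
- $\mathcal W(\mu,\mu')=\sup\int g\,d(\mu-\mu')$, over $1$-Lipschitz $g$. We also use this formula for signed measures of mass one.
- $a\lesssim b$ means $a\le Cb$, and $a\sim b$ means $a\lesssim b\lesssim a$. Constants depend only on $m,d,\beta,L,\underline c,p$. The sample size $M$ exceeds such a constant.

## 2 Theoretical results

### 2.1 Setup

Fix $\beta>1$ and $L>0$, and put $\gamma=m/\beta$. Let $\mathcal F$ be the set of $f:\mathbb X\to\mathbb Y$ whose partial derivatives of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of the last order are $(\beta+1-\lceil\beta\rceil)$-Hölder with constant $L$. This set is compact in the uniform norm.

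**Assumption 1** (Smooth atoms). The kernel $P$ belongs to
$$\mathcal L=\Big\{x\mapsto\int_{\mathcal F}\delta_{f(x)}\,\pi(df)\ :\ \pi\in\mathcal P(\mathcal F)\Big\}.$$

**Assumption 2.** The pairs $(X_i,Y_i)_{i\le M}$ are i.i.d. with law $\xi(dx)P_x(dy)$. The law $\xi$ is unknown and satisfies $\xi\ge\underline c\lambda$, where $\underline c\in(0,1]$.

Suprema over $P$ and $\xi$ refer to these assumptions. We omit the routine verification of measurability.

Every $P\in\mathcal L$ is $mL$-Lipschitz. Hence [BCJ24, Theorem 10] applies to the empirical measure $\check P^k_x$ of the responses at the $k$ nearest neighbors of $x$. For $d\ge3$ and $k\sim M^{d/(m+d)}$, it gives
$$\sup_x\mathbb E\,\mathcal W(P_x,\check P^k_x)\lesssim M^{-1/(m+d)}.\tag{2}$$

### 2.2 Results on the minimax rate

Let $\kappa$ be the largest of
$$\kappa_1=2+\gamma,\qquad \kappa_2=d+\gamma,\qquad \kappa_3=\frac{2(d+2m-\gamma)}{2+m-\gamma},\qquad \kappa_4=\frac{p(d+m)}{p+m-\gamma}.$$
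We speak of a *tie* if at least two of these numbers equal $\kappa$.

**Theorem 3.** *For all $m,d\ge1$, $\beta>1$ and $1\le p<\infty$,*
$$M^{-1/\kappa}\ \lesssim\ \inf_{\hat P}\sup_{P,\xi}\ \mathbb E\Big[\Big(\int_{\mathbb X}\mathcal W(P_x,\hat P_x)^p\,dx\Big)^{1/p}\Big]\ \lesssim\ M^{-1/\kappa}\times\begin{cases}(\ln M)^4,&\text{in a tie},\\ 1,&\text{otherwise}.\end{cases}$$
*The lower bound holds already for $\xi=\lambda$.*

The proof occupies Sections 3.2 and 3.3. The next result, proved in Section 3.4, concerns the evaluation measure $\nu\in\mathcal P(\mathbb X)$, which the estimator is allowed to know.

**Theorem 4.** *If $d\ge4$, then, uniformly in $\overline C\ge1$,*
$$\sup_{\nu\le\overline C\lambda}\ \inf_{\hat P}\ \sup_{P,\xi}\ \mathbb E\int_{\mathbb X}\mathcal W(P_x,\hat P_x)\,\nu(dx)\ \sim\ \Big(\frac{\overline C}M\Big)^{\frac1{d+\gamma}}\wedge M^{-\frac1{m+d}}.$$
*The lower bound holds for every $d\ge1$. In particular, every estimator satisfies*
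$$\sup_{P,\xi}\sup_x\mathbb E\,\mathcal W(P_x,\hat P_x)\gtrsim M^{-1/(m+d)}.$$

### 2.3 Results on weighted empirical measures

It is suggested in [BCJ24] that weighting the responses should not change the rate. For $d\ge3$ this remains true on $\mathcal L$, where faster rates exist. The following theorem, proved in Section 3.5, covers boxes, nearest neighbors, normalized kernels of any order and local polynomials.

**Theorem 5.** *Let $\xi=\lambda$ and $\hat P_x=\sum_iw_i(x)\delta_{Y_i}$, where the real weights sum to one and depend only on $x,X_1,\dots,X_M$. Then*
$$\sup_P\ \mathbb E\int_{\mathbb X}\mathcal W(P_x,\hat P_x)\,dx\gtrsim M^{-1/(m+d)},$$
*even if $P$ is restricted to mixtures of affine atoms.*

### 2.4 Comments on the convergence rate

**Comparison with the Lipschitz rate.** All four exponents are strictly smaller than $m+\max(d,2)$, and $\kappa$ tends to this value as $\beta\downarrow1$. The largest experiment in [BCJ24] has $m=d=3$, for which (2) gives $M^{-1/6}$. In these dimensions, with $p=1$, the optimal rate is $M^{-2/9}$ for $\beta=2$. Its exponent tends to $5/18$ as $\beta\to\infty$.

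**Crossing.** The exponent $\kappa_3$ comes from superposing many streams of atoms with different slopes, each carrying an independent fine pattern. It is a weighted average of $d+\gamma$ and $4$. So for $d\in\{2,3\}$ it exceeds $\kappa_1$ and $\kappa_2$ exactly when $d+\gamma<4$.

For $d=p=1$, the regression rate $M^{-\beta/(2\beta+m)}$ fails polynomially exactly when $(2-\gamma)(m-\gamma)>2$. This never happens with one feature. With two features it happens when $\beta>2+\sqrt2$.

**Focusing.** The exponent $\kappa_4$ comes from giving all streams the same pattern. The copies line up on a small set of features and cancel elsewhere, so few samples reveal the pattern. This exponent never exceeds the maximum of the other three when $p\le4$. For $d\ge4$, it takes over at $p=d+\gamma$.

### 2.5 Towards implementation with neural networks

**Remark 6.** The rate in Theorem 3 is attained by estimators of the form (1) with $y_j\in\mathcal F$. Replace $\hat P$ by a nearest element of $\mathcal L$ in the loss, which at most doubles the error. Then draw $N$ independent atoms from its mixing measure. Empirical measures converge in mean uniformly over $\mathcal P(\mathbb Y)$, so the additional error is negligible for large $N$.

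Algorithm 1 of [BCJ24] is run with $N=k$ and fresh uniform query points. The objective underlying it is therefore
$$P'\mapsto\int_{\mathbb X}\mathcal W(\check P^k_x,P'_x)\,dx.\tag{3}$$
In Section 3.6 we show that minimizers of this objective cannot improve on the rate (2) uniformly over $\mathcal L$.

**Proposition 7.** *Let $d\ge3$, $\xi=\lambda$ and $1\le k\le M$. Let $\mathcal M$ be any family of kernels (1) with $N=k$ that contains all the constant ones. If $\tilde P$ minimizes (3) over $\mathcal M$, then*
$$\sup_P\ \mathbb E\int_{\mathbb X}\mathcal W(P_x,\tilde P_x)\,dx\gtrsim M^{-1/(m+d)}.$$

## 3 Proofs

### 3.1 Auxiliary notations and lemmas

View $\mathbb Y$ as a subset of $\mathbb T=(\mathbb R/2\mathbb Z)^d$. For a Schwartz function $\theta$ on $\mathbb R^d$, let $\theta_h$ be the periodization of $h^{-d}\theta(\cdot/h)$. Fix an even Schwartz probability density $\phi$ whose Fourier transform is supported in $[-1,1]^d$. For $h\le1$, $\phi_h$ is a trigonometric polynomial with frequencies $|\eta|\le1/h$, and
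$$\|\partial^\alpha\phi_h\|_1\le C_\alpha h^{-|\alpha|},\qquad\|\partial^\alpha\phi_h\|_2\le C_\alpha h^{-|\alpha|-d/2},$$
where $|\alpha|$ is the order of the multi-index. Put
$$J=\lceil\log_2M\rceil,\qquad\mathcal H=\{1,2^{-1},\dots,2^{-J}\},\qquad q_h(x)=P_x*\phi_h\in L^1(\mathbb T).$$

**Lemma 8.** *For $\mu,\mu'\in\mathcal P(\mathbb Y)$,*
$$\mathcal W(\mu,\mu')\lesssim M^{-1}+\sum_{h\in\mathcal H}h\,\|(\mu-\mu')*\phi_h\|_1.$$

*Proof.* Extend a $1$-Lipschitz function $g$ to $\mathbb T$ by reflection. Take an even Schwartz function $\theta$ of integral one, with $\hat\theta$ supported in a small ball around $0$ on which $\hat\phi\neq0$. Then $g*\theta_1$ is constant and $\|g-g*\theta_{2^{-J}}\|_\infty\lesssim M^{-1}$.

We have $\theta_h-\theta_{2h}=\zeta_h*\phi_h$, where $\hat\zeta(\eta)=(\hat\theta(\eta)-\hat\theta(2\eta))/\hat\phi(\eta)$. Since $\int\zeta=0$, we get $\|g*\zeta_h\|_\infty\lesssim h$. Integrating the telescoping sum against $\mu-\mu'$ proves the claim. ∎

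**Lemma 9.** *Let $Z_i$ be independent random functions on $\mathbb T$ with $\|Z_i\|_1\le c_i$ and $\|Z_i\|_2\le c_ih^{-d/2}$. With $\tau^2=\sum c_i^2$,*
$$\mathbb P\Big[\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|_1>\tau\big((2/h)^{d/2}+z\big)\Big]\le e^{-z^2/2},\qquad z\ge0.$$

*Proof.* By Cauchy–Schwarz and orthogonality, the mean of the norm is at most $\tau(2/h)^{d/2}$. Changing $Z_i$ changes the norm by at most $2c_i$. Apply McDiarmid's inequality. ∎

### 3.2 Proof of the upper bound in Theorem 3

For each resolution $h\in\mathcal H$ and tolerance $t\in\mathcal H$, we estimate $q_h(x)$ to accuracy $Ct$ outside a small set of $x$. Write $t=2^{-K}$ and $S=\sum_{k=0}^K2^{k(\gamma/2-1)}$. The size of the exceptional set is governed by
$$U=\frac1{Mh^{d+\gamma}t^{2+\gamma}},\qquad V=\frac1{Mh^{d+m}t^2},\qquad T=\frac{S^2}{Mh^{d+\gamma}t^4}.$$
Note that $V\ge U$ exactly when $t\ge h^{\beta-1}$. We first construct a nonlinear estimator for this range.

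**Lemma 10.** *Let $t\ge h^{\beta-1}$, and let $Q\subset\mathbb X$ be a cube of side at least $h^{1/(2\beta)}$. In the seminorm $\sup_{x\in Q}\|q(x)\|_1$, the set $\{q_h:P\in\mathcal L\}$ contains a $Ct$-net with at most $e^H$ elements, where*
$$1\le H\lesssim\lambda(Q)\,h^{-d-\gamma}t^{-2}S^2.$$

*Proof.* A $\beta$-Hölder ball on the unit cube has uniform $\eta$-entropy $O(\eta^{-\gamma})$ [KT59]. Subtracting a Taylor polynomial and rescaling shows that, for $\eta\le h$, the $\eta$-entropy of $\mathcal F|_Q$ is
$$\lesssim\lambda(Q)\eta^{-\gamma}+\ln(e/\eta)\lesssim\lambda(Q)\eta^{-\gamma}.$$
The last step uses $\lambda(Q)\ge\eta^{\gamma/2}$.

For $0\le k\le K$, let $f_k$ be a nearest point to $f$ in a minimal $2^{-k}h$-net of $\mathcal F|_Q$. Define
$$\Delta_0f(x)=\phi_h(\cdot-f_0(x)),\qquad\Delta_kf(x)=\phi_h(\cdot-f_k(x))-\phi_h(\cdot-f_{k-1}(x)).$$
Then $\|\Delta_kf(x)\|_1+h^{d/2}\|\Delta_kf(x)\|_2\lesssim2^{-k}$, and $\sum_k\int\Delta_kf\,\pi(df)$ is within $Ct$ of $q_h$.

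Replace the $k$-th integral by an average over
$$n_k=\big\lceil h^{-d}t^{-2}S\,2^{-k(1+\gamma/2)}\big\rceil$$
draws from $\pi$, all draws being independent. At each $x$, Lemma 9 applies with $\tau^2\lesssim\sum_k4^{-k}/n_k\le h^dt^2$.

The random function and its mean are Lipschitz in $x$ with constant $\lesssim(K+1)/h\le1/(th)$. It thus suffices to control them on a grid of mesh $t^2h$. As $t\ge h^{\beta-1}$, the logarithm of the size of this grid is $\lesssim\ln(e/h)\lesssim h^{-d}$. A union bound with $z=Ch^{-d/2}$ shows that some realization is within $Ct$ of $q_h$ throughout $Q$.

The realizations lie in a finite set that does not depend on $\pi$ and has log-cardinality $\lesssim\lambda(Q)h^{-\gamma}\sum_kn_k2^{k\gamma}$. Moreover,
$$\sum_kn_k2^{k\gamma}\le h^{-d}t^{-2}S^2+\sum_k2^{k\gamma}\le2h^{-d}t^{-2}S^2.$$
Moving the centers into the class at most doubles the radius. ∎

**Lemma 11.** *Under the conditions of Lemma 10, there is an estimator $\hat q$ with*
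$$\mathbb E\,\lambda\{x\in Q:\|\hat q(x)-q_h(x)\|_1>Ct\}\lesssim\lambda(Q)\,(1\wedge T).$$

*Proof.* Let $(q^j)$ be the net and $a=Ct$ its radius. Put
$$E_{jk}=\{x\in Q:\|q^j(x)-q^k(x)\|_1>4a\},\qquad n_{jk}=\#\{i:X_i\in E_{jk}\}.$$
Say that $k$ *defeats* $j$ if
$$\sum_{i:X_i\in E_{jk}}\Big\langle\operatorname{sign}\big(q^j(X_i)-q^k(X_i)\big),\ \phi_h(\cdot-Y_i)-\tfrac12\big(q^j(X_i)+q^k(X_i)\big)\Big\rangle_{L^2(\mathbb T)}\le0.$$
The sum is antisymmetric in $(j,k)$, so one of any two indices defeats the other. Let $\hat\jmath$ minimize $D_j=\max\{n_{jk}:k\text{ defeats }j\}$, and set $\hat q=q^{\hat\jmath}$.

Fix $j$ with $q^j$ within $a$ of $q_h$. Then $n_{j\hat\jmath}\le D_j\vee D_{\hat\jmath}=D_j$. Given the features, each summand above has mean at least $a$ and lies in an interval of length $2$. By Hoeffding's inequality, $k$ defeats $j$ with conditional probability at most $e^{-n_{jk}a^2/2}$. Hence
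$$\mathbb P[D_j\ge z]\le e^{H-za^2/2},\qquad\mathbb ED_j\le2(H+1)/a^2.$$

Since $n_{jk}$ is binomial, $\mathbb E\exp(\frac M2\xi(E_{jk})-n_{jk})\le1$. Jensen's inequality gives $\mathbb E\max_k(\frac M2\xi(E_{jk})-n_{jk})\le H$. Consequently,
$$\underline c\,\mathbb E\lambda(E_{j\hat\jmath})\le\frac2M(H+\mathbb ED_j)\lesssim\frac H{Mt^2}\lesssim\lambda(Q)T.$$
Outside $E_{j\hat\jmath}$, the error is at most $5a$. ∎

We next construct a linear estimator. Extend the atoms to $\mathbb R^m$ by a bounded linear extension operator for Hölder spaces [Ste70, Chapter VI]. This extends $q_h(x)=\int\phi_h(\cdot-f(x))\,\pi(df)$ to all $x\in\mathbb R^m$. Fix a real even Schwartz function $\Lambda$ on $\mathbb R^m$ with $\hat\Lambda=1$ on $[-1,1]^m$, and put $\Lambda_s=s^{-m}\Lambda(\cdot/s)$.

**Lemma 12.** *There is $c_0\in(0,1)$ such that, for $s\le c_0h$,*
$$\sup_x\|q_h(x)-\Lambda_s*q_h(x)\|_1\lesssim s^\beta/h.$$

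*Proof.* By convexity it suffices to treat one atom. Write
$$f(x+z)=f(x)+Dz+\Pi(z)+O(|z|^\beta),$$
where $D$ is the Jacobian and $\Pi$ collects the Taylor terms of degrees $2,\dots,n-1$, with $n=\lceil\beta\rceil$. In $L^1(\mathbb T)$,
$$\phi_h(\cdot-f(x+z))=\sum_{|\alpha|<n}\frac{(-\Pi(z))^\alpha}{\alpha!}\,\partial^\alpha\phi_h(\cdot-f(x)-Dz)+O\Big(\frac{|z|^\beta}h+\frac{|\Pi(z)|^n}{h^n}\Big).$$
As a function of $z$, the sum is a combination of polynomials times $e^{-\mathrm i\eta\cdot Dz}$, with $|\eta|\le1/h$. For small $c_0$ we have $|sD^\top\eta|<1$, so $\hat\Lambda$ equals one near these frequencies. Integration against $\Lambda_s$ therefore evaluates the sum at $z=0$, giving $\phi_h(\cdot-f(x))$. The remainder contributes $\lesssim s^\beta/h+(s^2/h)^n\lesssim s^\beta/h$. ∎

From now on let
$$s=c_0\big(h\wedge(th)^{1/\beta}\big),\qquad B=Ms^mh^dt^2=\frac{c_0^m}{U\vee V}.$$
Then $s\ge c_0th$ and $s^\beta\le th$. The *strip* is the set of $x\in\mathbb X$ within distance $\sqrt s$ of $\partial\mathbb X$.

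**Lemma 13.** *Fix $\epsilon\in(0,1)$ and $r\ge1$, on which the constants may depend. If $B\ge1$, there is an estimator $\hat q$ such that*
$$\mathbb P\big[\|\hat q(x)-q_h(x)\|_1>Ct\big]\lesssim(h/B)^r$$
*for every $x$ outside the strip. If $B\ge s^{-\epsilon}$, this also holds in the strip.*

*Proof.* Fix an integer $n\ge2m\beta/\epsilon$ and a set of nodes in $(0,1)^m$ that is unisolvent for polynomials of degree less than $n$. By continuity, the nodes have disjoint cubic neighborhoods such that the Lagrange basis stays uniformly bounded when each node moves in its neighborhood.

Partition $\mathbb X$ into equal cubes of side $s'\sim s^{1+\epsilon/(2m)}$, and place rescaled copies of these neighborhoods in each. We have
$$Ms'^m\sim Bs^{\epsilon/2}h^{-d}t^{-2}\gtrsim B/\sqrt s.$$
By Chernoff's bound, every neighborhood contains at least $\lceil cMs'^m\rceil$ features, except with probability
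$$\lesssim s^{-m-1}e^{-c'B/\sqrt s}\lesssim(h/B)^r.$$
Condition on features with this property.

In each cube, average $\lceil cMs'^m\rceil$ interpolation rules based on disjoint sets of features. The resulting weights $w_i(x)$ reproduce polynomials of degree less than $n$, vanish unless $X_i$ lies in the cube of $x$, and satisfy
$$\sum_i|w_i(x)|\lesssim1,\qquad|w_i(x)|\lesssim(Ms'^m)^{-1}.$$
By Lemma 12, $q_h$ is within $Ct$ of $\Lambda_s*q_h$, whose $n$-th derivatives in $x$ have $L^1(\mathbb T)$-norm $\lesssim s^{-n}$. Hence
$$\Big\|\sum_iw_i(x)q_h(X_i)-q_h(x)\Big\|_1\lesssim t+(s'/s)^n\lesssim t.\tag{4}$$

In the strip, put $\bar w_i=w_i$. Outside it, put
$$\bar w_i(x)=\int_{\mathbb X}\Lambda_s(x-x')w_i(x')\,dx'.$$
There we have $\sum_i|\bar w_i|\lesssim1$ and $|\bar w_i|\lesssim(Ms^m)^{-1}$. The bound (4) also holds for $\bar w$, by Lemma 12 and $\int_{|z|>\sqrt s}|\Lambda_s|\lesssim s^\beta\le t$.

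Set $\hat q(x)=\sum_i\bar w_i(x)\phi_h(\cdot-Y_i)$. In both cases of the statement, $\sum_i\bar w_i(x)^2\lesssim h^dt^2/\sqrt B$. Apply Lemma 9 with $z^2=\sqrt B\,h^{-d}$. It bounds the stochastic error by $Ct$, except with probability $e^{-z^2/2}\lesssim(h/B)^r$. ∎

**Lemma 14.** *There are a constant $C_1\ge1$ and estimators $\hat q_{h,t}$ such that the sets $\mathcal B_{h,t}=\{x:\|\hat q_{h,t}(x)-q_h(x)\|_1>C_1t\}$ satisfy*
$$\mathbb E\lambda(\mathcal B_{h,t})\lesssim(1\wedge U)^p+(1\wedge V)^p(1\wedge T).$$

*Proof.* We use Lemma 13 with $\epsilon=1/(2\beta p)$ and $r=p+m$. Note that $B<s^{-\epsilon}$ implies $s^{1/(2\beta)}<B^{-p}$.

Suppose first that $t<h^{\beta-1}$, so that $B\sim1/U$. If $B<1$, there is nothing to prove. Otherwise apply Lemma 13. When it does not cover the strip, the strip has volume $\lesssim\sqrt s\le B^{-p}$.

Suppose now that $t\ge h^{\beta-1}$, so that $s\sim h$ and $B\sim1/V$. Partition $\mathbb X$ into equal cubes with side between $h^{1/(2\beta)}$ and twice that. If $B<1$, use Lemma 11 on every cube.

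If $B\ge1$, use Lemma 13 wherever it applies. Since $T\ge h^mV$, its failure probability is $\lesssim B^{-p}(1\wedge T)$. If it does not cover the strip, use Lemma 11 on the cubes meeting the strip. Their total volume is $\lesssim s^{1/(2\beta)}\le B^{-p}$, which gives the same bound. ∎

*Proof of the upper bound.* Let $\hat P_x$ minimize, over $\mu\in\mathcal P(\mathbb Y)$,
$$\Psi_x(\mu)=\sum_{h,t\in\mathcal H}ht\,\mathbb 1\{\|\hat q_{h,t}(x)-\mu*\phi_h\|_1>C_1t\}.$$
If $\|(\mu-\mu')*\phi_h\|_1>2C_1t$, the $(h,t)$ indicator equals one for $\mu$ or for $\mu'$. Taking the largest such $t$, when there is one, Lemma 8 yields $\mathcal W(\mu,\mu')\lesssim M^{-1}+\Psi_x(\mu)+\Psi_x(\mu')$. As $\Psi_x(\hat P_x)\le\Psi_x(P_x)$,
$$\mathcal W(P_x,\hat P_x)\lesssim M^{-1}+\sum_{h,t}ht\,\mathbb 1_{\mathcal B_{h,t}}(x).\tag{5}$$
By Lemma 14 and the inequalities of Minkowski and Jensen, the risk is
$$\lesssim M^{-1}+\sum_{h,t}ht\,(1\wedge U)+\sum_{h,t}ht\,(1\wedge V)(1\wedge T)^{1/p}.\tag{6}$$

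Assume first that $\gamma\ne2$. Then $T\lesssim(Mh^{d+\gamma}t^\sigma)^{-1}$ with $\sigma=4\vee(2+\gamma)$. Write $h=M^{-u_1}$ and $t=M^{-u_2}$. The summands in (6) are $\lesssim M^{-G_1(u)}$ and $\lesssim M^{-G_2(u)}$, where
$$G_1(u)=u_1+u_2+\big(1-(d+\gamma)u_1-(2+\gamma)u_2\big)_+,$$
$$G_2(u)=u_1+u_2+\big(1-(d+m)u_1-2u_2\big)_++\tfrac1p\big(1-(d+\gamma)u_1-\sigma u_2\big)_+.$$
Both functions are convex, piecewise affine and coercive on $[0,\infty)^2$. Each decreases strictly in $u_1$ wherever its first positive part is nonzero. Its set of minimizers is therefore the convex hull of some of the following vertices.

| Function | Vertex | Value |
|---|---|---|
| $G_1$ | $(0,1/(2+\gamma))$ | $1/\kappa_1$ |
| $G_1$ and $G_2$ | $(1/(d+\gamma),0)$ | $1/\kappa_2$ |
| $G_2$ | $(1/(d+m),0)$ | $1/\kappa_4$ |
| $G_2$ | $(0,1/2)$ | $1/2>1/\kappa$ |
| $G_2$ | $u^*$ | $u_1^*+u_2^*$ |

Here $u^*$ solves $(d+m)u_1+2u_2=(d+\gamma)u_1+\sigma u_2=1$, and both its coordinates are positive. If $\gamma<2$, its value is $1/\kappa_3$. If $\gamma>2$, then $\sigma=\kappa_1$ and its value is a proper convex combination of $1/\kappa_1$ and $1/\kappa_2$. This is at least $1/\kappa$, with equality only in a tie.

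Thus $G_i\ge1/\kappa$, and each sum is $\lesssim J^2M^{-\min G_i}$. Without a tie there are two possibilities.

- If $\min G_i>1/\kappa$, the factor $J^2$ is absorbed.
- If $\min G_i=1/\kappa$, the minimizer $u^0$ is unique, so $G_i(u)\ge1/\kappa+c|u-u^0|$. The points $u$ lie on a grid of mesh $1/\log_2M$. The terms therefore decay geometrically, and the sum is $\lesssim M^{-1/\kappa}$.

Finally let $\gamma=2$, so that $S=K+1$. In a tie, take $\sigma=4$ and lose a further factor $(J+1)^{2/p}$. Without a tie, the value at $u^*$ for $\sigma=4=\kappa_1$ exceeds $1/\kappa$, as above. It still does for some $\sigma>4$. For that $\sigma$ we have $S^2\lesssim t^{4-\sigma}$, and the preceding argument applies. ∎

### 3.3 Proof of the lower bound in Theorem 3

Let $\xi=\lambda$. Fix $\psi\in C_c^\infty((-\frac12,\frac12)^m)$ with $0\le\psi\le\psi(0)=1$. Fix $\chi_0\in C_c^\infty((0,1)^d)$ such that $\chi=\partial_1^m\chi_0$ is nonzero and $|\chi|\le1$. We choose a large constant $A$, and then a small constant $c_1$, in Lemma 15.

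The construction has positive parameters $\ell\le\frac1{100}$, $h\le\frac18$, $b\le\frac12$ and an integer $R\ge1$, subject to
$$bh\le c_1\ell^\beta,\qquad(R-1)h\le c_1\ell.\tag{7}$$
Let $v$ range over the $n=R^m$ slopes in $(Ah/\ell)\{0,\dots,R-1\}^m$. Let $i\in\mathbb Z^m$ and $j\in\mathbb Z^d$ range over the indices with
$$\ell i+[-\ell/2,\ell/2]^m\subset\mathbb X,\qquad hj+[0,h]^d\subset[\tfrac14,\tfrac34]^d.$$
Let $\rho$ be the uniform density on $[\frac18,\frac78]^d$. For signs $\omega_{v,i,j}=\pm1$, define
$$g_{v,i,j}(x,y)=\psi\Big(\frac x\ell-i\Big)\,\chi\Big(\frac{y-(v\cdot(x-\ell i))e_1}h-j\Big),\qquad F_\omega=\sum_{v,i,j}\omega_{v,i,j}\,g_{v,i,j},$$
$$P^\omega_x(dy)=\Big(\frac1n\sum_v\rho\big(y-(v\cdot x)e_1\big)+\frac bnF_\omega(x,y)\Big)dy.$$
Let $P^0$ be the kernel obtained by omitting $F_\omega$.

**Lemma 15.** *For suitable $A$ and $c_1$, the following hold.*

*(i) $P^\omega\in\mathcal L$, and its Lipschitz constant is $\lesssim Rh/\ell$.*

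*(ii) For all real coefficients, $\|\sum a_{v,i,j}g_{v,i,j}\|^2_{L^2(dx\,dy)}\sim\ell^mh^d\sum a_{v,i,j}^2$.*

*(iii) The Kullback–Leibler divergence of one observation under $P^\omega$ from one under $P^0$ is $\lesssim b^2/n$.*

*Proof.* We begin with (ii), which fixes $A$. Each $g_{v,i,j}$ has squared norm $\ell^mh^d\|\psi\|_2^2\|\chi\|_2^2$. Two distinct such functions have disjoint supports unless they share $i$ and have slopes $v\ne v'$. In that case put $k=(v-v')\ell/h\in A\mathbb Z^m\setminus\{0\}$ and $\Gamma(z)=\int\chi_0(y)\chi_0(y+z)\,dy$. Then
$$\langle g_{v,i,j},g_{v',i,j'}\rangle=(-1)^m\ell^mh^d\int\psi(u)^2\,(\partial_1^{2m}\Gamma)\big(j-j'+(k\cdot u)e_1\big)\,du.$$
Integrate by parts $2m$ times in the coordinate of $u$ corresponding to a largest entry of $k$ in absolute value. Since $\Gamma$ has compact support, the sum over $j'$ of the absolute values is $\lesssim\ell^mh^d|k|^{-2m}$. The off-diagonal row sums of the Gram matrix are thus at most $CA^{-2m}\ell^mh^d$. For large $A$ this is less than half the diagonal entry, which proves (ii).

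For (i), take $c_1$ small enough that $|v|\le L/2$ and $m|v|\le1/32$. The function $\chi$ integrates to zero in its first variable. So for $|a|\le\frac12$, monotone rearrangement in that variable gives a map $\Phi(a,\cdot)$ of $[0,1]^d$ that pushes the uniform density to $1+a\chi$. By the implicit function theorem $\Phi$ is smooth, and $\Phi(0,\cdot)$ is the identity.

Draw $v$ uniformly and, independently, $Z$ with density $\rho$. For $x$ in the $i$-th cell, move $Z$ within each cube $hj-(v\cdot\ell i)e_1+[0,h]^d$ by a rescaled copy of $\Phi(a,\cdot)$, with
$$a=(3/4)^d\,b\,\omega_{v,i,j}\,\psi(x/\ell-i).$$
Otherwise leave $Z$ in place. Then add $(v\cdot x)e_1$. The result has law $P^\omega_x$.

For fixed $(v,Z)$, the first displacement vanishes for $x$ near the cell boundaries. Its $k$-th derivatives in $x$ are at most $C_kbh\ell^{-k}$, so its $\beta$-Hölder norm is $\lesssim bh\ell^{-\beta}\le c_1$. For small $c_1$, every atom therefore belongs to $\mathcal F$ and has Lipschitz constant $\lesssim Rh/\ell$.

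Finally, the density of $P^0$ equals $(4/3)^d$ on the support of $F_\omega$. The divergence is at most the $\chi^2$-divergence, hence at most $(b/n)^2\|F_\omega\|_2^2$. By (ii) this is $\lesssim b^2/n$. ∎

We use two standard facts (cf. [Tsy09, Chapter 2]).

- *Fano's inequality.* Suppose that $N\ge4$ parameters are pairwise $\varepsilon$-separated in a pseudometric. If their sample laws have divergence at most $\frac14\ln N$ from a common law, the minimax risk is at least $\varepsilon/8$.
- *Greedy packing.* Any set containing at least half of $\{\pm1\}^D$ contains at least $\frac12e^{D/8}$ points with pairwise Hamming distances at least $D/4$.

**Lemma 16.** *Assume (7). There is a constant $c_2>0$ with the following properties.*

*(a) (Crossing.) If $Mb^2\ell^mh^d\le c_2n^2$, the minimax risk for the loss $\int\mathcal W\,d\lambda$ is $\gtrsim bh/\sqrt n$.*

*(b) (Focusing.) If $Mb^2\ell^mh^d\le c_2n$, there is a set of volume $\sim b^m/n$ whose uniform law $\nu$ makes the minimax risk for $\int\mathcal W\,d\nu$ at least of order $bh$.*

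*Proof.* (a) There are $D\sim n\ell^{-m}h^{-d}$ signs. At each point $(x,y)$, at most $n$ terms of $F_\omega$ or of its gradient are nonzero. For independent uniform signs, $\mathbb E\|F_\omega\|_4^4\lesssim n^2$ and $\mathbb E\|\nabla_yF_\omega\|_2^2\lesssim n/h^2$. So at least half of the sign vectors satisfy
$$\|F_\omega\|_4+h\|\nabla_yF_\omega\|_2\lesssim\sqrt n.$$
Take a greedy packing of these vectors.

For two of its elements, put $F=F_\omega-F_{\omega'}$. Lemma 15(ii) gives $\|F\|_2^2\gtrsim n$. Since $\|F\|_2^2\le\|F\|_1^{2/3}\|F\|_4^{4/3}$, we get $\|F\|_1\gtrsim\sqrt n$.

Mollify $F$ in $y$ at scale $a$. This changes $F$ by $\lesssim a\|\nabla_yF\|_1$ in $L^1$. The mollification of a function bounded by one is $C/a$-Lipschitz, so duality yields
$$\sqrt n\lesssim\|F\|_1\lesssim\frac ah\sqrt n+\frac n{ab}\int\mathcal W(P^\omega_x,P^{\omega'}_x)\,dx.$$
With $a$ a small multiple of $h$, the integral is $\gtrsim bh/\sqrt n$. The sample divergences are $\lesssim Mb^2/n\lesssim c_2D$, so Fano's inequality applies.

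(b) Use only signs $\omega_{v,i,j}=\omega_{i,j}$ that do not depend on $v$. There are $D\sim\ell^{-m}h^{-d}$ of them, and we again take a greedy packing. At $x=\ell i$ all streams are aligned, and $P^\omega_x-P^{\omega'}_x$ has density
$$b\sum_j(\omega_{i,j}-\omega'_{i,j})\,\chi(y/h-j).$$
This density times $h/b$ is a $C$-Lipschitz test function. Hence
$$\mathcal W(P^\omega_{\ell i},P^{\omega'}_{\ell i})\gtrsim bh^{1+d}\,\#\{j:\omega_{i,j}\ne\omega'_{i,j}\}.$$
The average over $i$ is $\gtrsim bh$.

Let $\nu$ be uniform on the union of the cubes of radius $cb\ell/R$ around the points $\ell i$. This union has volume $\sim b^m/n$. For small $c$, Lemma 15(i) gives $\int\mathcal W(P^\omega_x,P^{\omega'}_x)\,\nu(dx)\gtrsim bh$. The divergences are again $\lesssim c_2D$, and Fano's inequality concludes. ∎

*Proof of the lower bound.* Let $b_0$ be a small constant and $R_*=\lceil c_1\ell/h\rceil$. When $\ell=h^{1/\beta}$, we have $R_*^m\sim h^{\gamma-m}$. Each row below satisfies (7) and the hypothesis of the indicated part of Lemma 16.

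| Part | $h$ | $\ell$ | $b$ | $R$ | Lower bound |
|---|---|---|---|---|---|
| (a) | $1/8$ | $M^{-1/(2\beta+m)}$ | $b_0\ell^\beta$ | $1$ | $\ell^\beta=M^{-1/\kappa_1}$ |
| (a) | $M^{-1/(d+\gamma)}$ | $h^{1/\beta}$ | $b_0$ | $1$ | $h=M^{-1/\kappa_2}$ |
| (a) | $M^{-1/(d+2m-\gamma)}$ | $h^{1/\beta}$ | $b_0$ | $R_*$ | $h^{1+(m-\gamma)/2}=M^{-1/\kappa_3}$ |
| (b) | $M^{-1/(d+m)}$ | $h^{1/\beta}$ | $b_0$ | $R_*$ | $h^{1+(m-\gamma)/p}=M^{-1/\kappa_4}$ |

The first three rows use $\|\cdot\|_{L^p(\lambda)}\ge\|\cdot\|_{L^1(\lambda)}$. The last uses $\|\cdot\|_{L^p(\lambda)}\gtrsim n^{-1/p}\|\cdot\|_{L^1(\nu)}$. ∎

### 3.4 Proof of Theorem 4

*Upper bound.* Since $d\ge4$, we can choose $\sigma$ with $4\vee(2+\gamma)<\sigma<d+\gamma$. Lemma 14 with $p=1$ gives $\mathbb E\lambda(\mathcal B_{h,t})\lesssim(Mh^{d+\gamma}t^\sigma)^{-1}$. Integrate (5) against $\nu$ and sum over $h$ first:
$$\mathbb E\int\mathcal W(P_x,\hat P_x)\,\nu(dx)\lesssim\frac1M+\sum_{h,t}ht\Big(1\wedge\frac{\overline C}{Mh^{d+\gamma}t^\sigma}\Big)\lesssim\Big(\frac{\overline C}M\Big)^{\frac1{d+\gamma}}\sum_tt^{1-\frac\sigma{d+\gamma}}.$$
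The last sum is bounded. The bound $M^{-1/(m+d)}$ follows from (2).

*Lower bound.* For a small constant $c$, let $R$ be the largest integer with
$$n=R^m\le c\,\big(\overline C\wedge M^{(m-\gamma)/(m+d)}\big).$$
If $R=0$, then $\overline C\lesssim1$, and the second row of the last table gives the result with $\nu=\lambda$.

Otherwise take $h=(n/M)^{1/(d+\gamma)}$, $\ell=h^{1/\beta}$ and $b=b_0$. Then $h\le M^{-1/(m+d)}$ and $(Rh/\ell)^m=nh^{m-\gamma}\le c$, so (7) holds. Also $M\ell^mh^d=n$. Lemma 16(b) provides $\nu\le Cn\lambda\le\overline C\lambda$ with risk $\gtrsim h$, and $h$ has the stated order. The last assertion of the theorem follows by taking $\overline C=M$. ∎

### 3.5 Proof of Theorem 5

Fix $x$, condition on the features, and put $h=M^{-1/(m+d)}$. Let $r_0$ be the conditional risk at $x$ when $P$ is constantly the uniform law on $\mathbb Y$. We claim that every set $I$ of sample indices satisfies
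$$\sum_{i\in I}|w_i|\lesssim r_0\,(\#I)^{1/d}.\tag{8}$$
We may assume $I\neq\emptyset$. Partition $\mathbb Y$ into cubes of side $a=1/\lceil(\#I)^{1/d}\rceil$, and put $\chi_j=a\chi(\cdot/a-j)$. These functions have mean zero, and every sum $\sum_j\pm\chi_j$ is $C$-Lipschitz. By duality and Jensen's inequality,
$$r_0\gtrsim\sum_j\mathbb E\Big|\sum_{i\in I}w_i\chi_j(Y_i)\Big|.$$
Keep only the events on which exactly one $Y_i$, $i\in I$, lies in the $j$-th cube. Since $(1-a^d)^{\#I-1}\ge1/e$, the right side is $\gtrsim a\sum_{i\in I}|w_i|$. This proves (8).

Now let $y_0$ be the center of $\mathbb Y$, and consider the kernel $x'\mapsto\delta_{y_0+(v\cdot x')e_1}$. Draw $v$ from a smooth even density $\varpi$ supported close to $0$, and let $r_1$ be the error at $x$ averaged over $v$. Testing against $y\mapsto h\cos((y_1-\frac12-v\cdot x)/h)$ gives
$$r_1\ge h\Big(1-\sum_i|w_i|\,\big|\hat\varpi((X_i-x)/h)\big|\Big).$$
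Put $n_k=\#\{i:|X_i-x|\le2^kh\}$ and $\Sigma=\sum_{k\ge0}2^{-k(m+1)}n_k^{1/d}$. The decay of $\hat\varpi$ and (8) yield $r_1\ge h-Ch\Sigma r_0$.

By Jensen's inequality, $\mathbb E\Sigma\lesssim(Mh^m)^{1/d}=1/h$. So with probability at least $\frac12$ we have $h\Sigma\lesssim1$, and then $r_0+r_1\gtrsim h$. Take expectations and integrate over $x$. ∎

### 3.6 Proof of Proposition 7

Let $n=\lceil M^{1/(m+d)}\rceil$, and let $A$ be a large constant. A measure with $k$ atoms is at distance $\gtrsim k^{-1/d}$ from the uniform law on $\mathbb Y$, because balls of radius $ck^{-1/d}$ around the atoms cover at most half the volume. This settles the case $k\le An^d$.

Suppose $k>An^d$. In the first two coordinates of $\mathbb Y$, take polar coordinates around $(\frac12,\frac12)$, with angle $\vartheta$. Let $\mu$ be uniform on the part of $\mathbb Y$ where the radius lies in $[\frac14,\frac12]$, and set
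$$P_x=\big(1+\cos(n(\vartheta-cx_1))\big)\,\mu.$$
This is $P_0$ rotated by the angle $cx_1$, so $P\in\mathcal L$ for a small constant $c$. Testing against the cosine divided by $n$ gives $\mathcal W(P_x,\mu)\gtrsim1/n$.

Fix $x$, and let $\varrho$ be the distance to its $(k+1)$-st nearest neighbor, with $\varrho=1$ if $k=M$. Given $\varrho$, the $k$ nearest features, in random order, are i.i.d. uniform on a box with sides at least $\varrho$. Their responses are therefore i.i.d. with law
$$\big(1+\operatorname{Re}(\zeta e^{\mathrm in\vartheta})\big)\,\mu,\qquad|\zeta|\lesssim1\wedge(n\varrho)^{-1}.$$
Integration by parts in $\vartheta$ shows that this law is within $C|\zeta|/n$ of $\mu$.

Markov's inequality for the number of features near $x$ gives
$$\mathbb P\big[\varrho\le A^{1/(2m)}/n\big]\le\frac{2^mM\sqrt A}{n^mk}\le\frac{2^m}{\sqrt A}.$$
For $d\ge3$, the empirical measure of $k$ i.i.d. points from any law on $\mathbb Y$ has expected error $\lesssim k^{-1/d}$ [FG15, Theorem 1]. Consequently, with constants independent of $A$,
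$$\mathbb E\,\mathcal W(\check P^k_x,\mu)\lesssim\big(A^{-1/d}+A^{-1/(2m)}\big)/n.$$

The same theorem provides a constant kernel $\mu'\in\mathcal M$ with $\mathcal W(\mu',\mu)\lesssim A^{-1/d}/n$. By minimality of $\tilde P$,
$$\int\mathcal W(\tilde P_x,\mu)\,dx\le2\int\mathcal W(\check P^k_x,\mu)\,dx+\mathcal W(\mu',\mu).$$
For large $A$, the expectation of the right side is at most half of $\inf_x\mathcal W(P_x,\mu)$. The triangle inequality completes the proof. ∎

## 4 Weakness and potential improvement

**Computation and adaptation.** The estimator of Section 3.2 searches exponentially large nets and uses $\beta$, $L$ and $\underline c$. We give no efficient or adaptive version. Its structure suggests a training loss that compares the model with each response at that response's own feature value, at several resolutions.

**Ties and low dimensions.** We do not determine the logarithmic factor in a tie. For $d\le3$, Theorem 4 states only a lower bound.

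**The training objective.** Proposition 7 concerns exact minimizers with $N=k$, in the worst case over $\mathcal L$. It is compatible with the gains that [BCJ24] observe on particular kernels. Whether $N\gg k$ can improve the exponent remains open.
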